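\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}

\title{Conjugate points of dynamic pairs by a touching argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the Cartan--Hadamard and Bonnet--Myers type theorems of Jakubczyk and Kry\'nski for regular dynamic pairs with a positive definite invariant metric. The first theorem excludes early conjugate points under an upper bound on the directional curvature. The second produces a conjugate point on a long enough trajectory when the curvature is symmetric and its trace has a positive lower bound. Both follow by touching a function with a sinusoid and comparing Taylor coefficients at one point. The index form, the Riccati equation, the Sturm theorem and the Wirtinger inequality are not used.
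\end{abstract}

\maketitle

\section{Introduction}
A \emph{dynamic pair} $(X,\VV)$ consists of a vector field $X$ and a rank $m$ distribution $\VV$ on a manifold $M$. One may think of a geodesic spray with the vertical distribution, or of the drift of a control-affine system with the span of its control fields. Under a regularity assumption such a pair has a curvature operator $K\colon\VV\to\VV$ and, along each trajectory of $X$, a class of invariant metrics \cite{JK13}.

In \cite{JK} Jakubczyk and Kry\'nski defined conjugate times of a regular pair and proved two main estimates, both relative to a positive definite invariant metric $g$. If $g(Kv,v)\le\lambda g(v,v)$ along a trajectory, then no conjugate time exists when $\lambda\le0$, and none precedes $\pi/\sqrt\lambda$ when $\lambda>0$. If $K$ is symmetric and $\tr K\ge\kappa>0$, then a conjugate time occurs no later than $\pi\sqrt{m/\kappa}$, provided the trajectory is long enough. Their proof first sets up a correspondence between two kinds of Jacobi fields. It then uses a differential inequality and the Sturm theorem for the first estimate, and two lemmas on the index functional for the second.

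The aim of this note is to obtain both estimates from one elementary observation. Conjugate times are the positive zeros of $\det P$, where $P$ solves $\ddot P=-PK$, $P(0)=0$, $\dot P(0)=I$. Let $y$ be a linear combination of the rows of $P$. For the first estimate we touch $|y|$ from above with a sinusoid, and for the second we touch $|\det P|^{1/m}$ from below. At the point of contact we apply, respectively,
\[
\la y,e\ra\le|y|\quad(|e|=1),\qquad\qquad (\det Q)^{1/m}\le\tfrac1m\tr Q\quad(Q=Q^T>0).
\]
Each inequality replaces a nonlinear quantity by a linear one, whose second derivative can be read from the equation. No differential inequality has to be derived or integrated.

Once the problem is reduced to a linear system, there are classical arguments shorter than those of \cite{JK}. The shortest known to us use the energy identity and the Wirtinger inequality for the first estimate, and the trace of the Riccati equation for the second. See \cite{HW} for comparison of a nonsymmetric system with its symmetric part, \cite{BR,EH} for the Riccati method, and \cite[Section 19]{Agr} for comparison theorems in the Hamiltonian setting. Remark \ref{r-comparison} describes which steps of these arguments are saved here.

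The ingredients of our proof have earlier sources. Transporting $\VV$ to a single tangent space underlies the theories of Jacobi curves \cite{AG} and fanning curves \cite{AD}. Maximizing the quotient by a positive comparison function is the device behind the generalized maximum principle \cite[Chapter 1]{PW}, and our proof of the first estimate is a vector version of it. The $m$-th root of the determinant of Jacobi fields is familiar from volume comparison and optimal transport \cite{CMS}. Bounding a determinant by a trace at a contact point is a step of the Alexandrov--Bakelman--Pucci method, cf.\ \cite{Cabre}. What we contribute is their combination into a common pointwise proof of the two estimates. We are not aware of an earlier proof of the trace estimate in this form.

Section \ref{s-pairs} contains the definitions, with proofs of the few facts about them that are needed. The theorems are stated in Section \ref{ss-results}, reduced to the matrix $P$ in Section \ref{ss-Jacobi}, and proved in Section \ref{ss-proofs}. Section \ref{s-Ham} derives their semi-Hamiltonian versions, and Section \ref{s-examples} tests the assumptions on two linear systems. No result of \cite{JK13,JK} is used in the proofs.

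\section{Dynamic pairs, normal frames and curvature}\label{s-pairs}
The notions in this section come from \cite{JK13,JK}. We express them through curves in a fixed vector space, as in \cite{AD}. All geometric data are smooth.

\subsection{Dynamic pairs}
Put $\DD=\VV+[X,\VV]$ and $m=\rk\VV$.

\begin{definition}
The pair $(X,\VV)$ is \emph{regular} if $X$ has no zeros, $\rk\DD=2m$, and $[X,\DD]\subset\DD$, that is, the flow of $X$ preserves $\DD$.
\end{definition}

Throughout the paper we fix a regular pair and an integral curve $c\colon[0,T]\to M$ of $X$, with $x_0=c(0)$. A vector field $W(t)$ along $c$ will be represented by the curve
\[
w(t)=\exp(-tX)_*W(t)\in T_{x_0}M.
\]
By the definition of the Lie derivative, $[X,W]$ is represented by $\dot w$. A frame $(V_1,\dots,V_m)$ of $\VV$ along $c$ thus becomes a row $v=(v_1,\dots,v_m)$ of curves in $\DD(x_0)$. Regularity implies that $(v(t),\dot v(t))$ is a basis of $\DD(x_0)$ for each $t$. Hence
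\begin{equation}\label{eq-H}
\ddot v=vH_0+\dot vH_1
\end{equation}
for unique $m\times m$ matrices $H_0(t)$, $H_1(t)$.

\subsection{Curvature operator}
\begin{definition}
The \emph{curvature matrix} of the frame $v$ is $K=-H_0+\frac12\dot H_1-\frac14H_1^2$. The frame is \emph{normal} if $H_1=0$, in which case
\begin{equation}\label{eq-normal}
\ddot v=-vK.
\end{equation}
\end{definition}

\begin{proposition}[cf.\ \cite{AD,JK13}]\label{p-normal}
Normal frames along $c$ exist and are unique up to a constant invertible matrix. The curvature matrices of all frames represent the same endomorphism of $\VV$ along $c$.
\end{proposition}

\begin{proof}
For an invertible matrix $G(t)$, equation \eqref{eq-H} gives
\[
\tfrac{d^2}{dt^2}(vG)=v(H_0G+\ddot G)+\dot v(H_1G+2\dot G).
\]
So $vG$ is normal exactly when $\dot G=-\frac12H_1G$. This linear equation has an invertible solution on $[0,T]$, unique up to a constant right factor. For such a solution $H_0G+\ddot G=-KG$, so the curvature matrix of $vG$ is $G^{-1}KG$. Thus every frame defines the same endomorphism as any normal frame.
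\end{proof}

This endomorphism is the \emph{curvature operator}, also denoted by $K$.

\subsection{Connection and invariant metrics}\label{ss-metric}
Let $v$ be normal. A section of $\VV$ along $c$ has the form $vf$ with $f(t)\in\R^m$, and its Lie derivative is $v\dot f+\dot vf$. The first summand is the \emph{covariant derivative}: $D_X(vf)=v\dot f$. A line field in $\VV$ is therefore parallel exactly when it is spanned by $ve$ for a constant vector $e$.

A metric $g$ on $\VV$ along $c$ is \emph{invariant} if it is parallel for $D_X$, which means that the numbers $g(V_i,V_j)$ are constant in a normal frame. If such a metric is positive definite, a constant change of frame makes the normal frame orthonormal.

\section{Conjugate points and the Jacobi matrix}\label{s-conjugate}

\subsection{Conjugate points}\label{ss-results}
\begin{definition}
A time $t^*\in(0,T]$ is \emph{conjugate} if the space
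\[
\exp(t^*X)_*\VV(x_0)\cap\VV(c(t^*))
\]
is nonzero. Its dimension is the \emph{multiplicity} of $t^*$.
\end{definition}

The next two statements contain the main results of \cite{JK}, namely Theorems 3.3 and 3.6 there.

\begin{theorem}\label{thm1}
Let $(X,\VV)$ be regular and let $g$ be a positive definite invariant metric along $c$. Suppose that, for some $\lambda\in\R$,
\[
g(Ku,u)\le\lambda g(u,u),\qquad u\in\VV(c(t)),\quad t\in[0,T].
\]
Then every conjugate time $t^*$ satisfies $\lambda\ge(\pi/t^*)^2$. Thus there is no conjugate time if $\lambda\le0$, and none smaller than $\pi/\sqrt\lambda$ if $\lambda>0$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $(X,\VV)$ be regular. Suppose that along $c$ the operator $K$ is symmetric for some positive definite invariant metric, and that $\tr K\ge\kappa>0$. Put $T^*=\pi\sqrt{m/\kappa}$. Then every interval $(t_0,t_0+T^*]\subset(0,T]$ contains a conjugate time. In particular, $(0,T^*]$ contains one if $T^*\le T$.
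\end{theorem}

\begin{remark}
Theorem 3.6 of \cite{JK} concerns a curve defined on $[0,T)$ with $T^*<T\le\infty$. It follows by restricting the curve to $[0,T^*]$. In \cite[Theorem 3.3]{JK} positivity of $g$ is implicit in the statement and used in the proof. It cannot be omitted, see Example \ref{ex-indefinite}.
\end{remark}

We also recover \cite[Theorem 3.8]{JK}, which needs no metric. For second order ODEs and a constant eigenvalue it is due to Hajd\'u and Mestdag \cite[Proposition 6]{HM}.

\begin{theorem}\label{thm3}
Let $(X,\VV)$ be regular and let $L_1,\dots,L_r\subset\VV$ be parallel line fields along $c$ on which $K$ acts with eigenvalues $\lambda_1(t),\dots,\lambda_r(t)$. Let $y_i$ solve $\ddot y_i=-\lambda_iy_i$, $y_i(0)=0$, $\dot y_i(0)=1$.

(i) Each zero $t^*\in(0,T]$ of some $y_i$ is a conjugate time. Its multiplicity is at least the dimension of the sum of those $L_i$ for which $y_i(t^*)=0$.

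(ii) If $\lambda_i\ge\kappa>0$ for some $i$ and $\pi/\sqrt\kappa\le T$, then $(0,\pi/\sqrt\kappa\,]$ contains a conjugate time.
\end{theorem}

\subsection{The Jacobi matrix}\label{ss-Jacobi}
Expand a normal frame $v$ in the fixed basis $(v(0),\dot v(0))$ of $\DD(x_0)$:
\begin{equation}\label{eq-expansion}
v(t)=v(0)C(t)+\dot v(0)P(t).
\end{equation}
We call the $m\times m$ matrix $P$ the \emph{Jacobi matrix}.

\begin{proposition}\label{p-Jacobi}
The Jacobi matrix satisfies
\begin{equation}\label{eq-P}
\ddot P=-PK,\qquad P(0)=0,\qquad\dot P(0)=I.
\end{equation}
A time $t\in(0,T]$ is conjugate if and only if $\det P(t)=0$, and its multiplicity is $\dim\ker P(t)$.
\end{proposition}

\begin{proof}
Substituting \eqref{eq-expansion} in \eqref{eq-normal} gives the equation, and the initial values are read from \eqref{eq-expansion}. The space $\exp(-tX)_*\VV(c(t))$ consists of the vectors $v(t)f$ with $f\in\R^m$. By \eqref{eq-expansion}, such a vector lies in $\VV(x_0)$ exactly when $P(t)f=0$.
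\end{proof}

\subsection{Proofs}\label{ss-proofs}
The point of contact is supplied by the following observation.

\begin{lemma}\label{l-touch}
Let $p,q$ be continuous on $[a,b]$. Assume that $q>0$, that $p(a)=p(b)=0$, and that $p$ is positive somewhere. Then there is $\tau\in(a,b)$ such that $p(\tau)>0$ and
\[
\frac{p(t)}{p(\tau)}\le\frac{q(t)}{q(\tau)},\qquad t\in[a,b].
\]
\end{lemma}

\begin{proof}
Take a point $\tau$ where $p/q$ is largest.
\end{proof}

In each application one of $p,q$ will be a sinusoid $s$ with $\ddot s=-\omega^2s$, for which
\begin{equation}\label{eq-sine}
\frac{s(\tau+h)}{s(\tau)}=1+h\,\frac{\dot s(\tau)}{s(\tau)}-\frac{h^2}2\,\omega^2+o(h^2).
\end{equation}
Suppose that two second order expansions with the same constant term satisfy an inequality for all small $h$ of either sign. Then their coefficients of $h^2$ satisfy the same inequality, as one sees by adding the inequalities for $h$ and $-h$.

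In the next two proofs $K$ and $P$ are taken in an orthonormal normal frame, and $\la\cdot,\cdot\ra$ and $|\cdot|$ are Euclidean.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $t^*$ be conjugate and choose a row vector $\xi\ne0$ with $\xi P(t^*)=0$. Then $y=\xi P$ solves $\ddot y=-yK$, vanishes at $0$ and $t^*$, and has $\dot y(0)=\xi\ne0$.

Take any $0<\omega<\pi/t^*$, so that $s(t)=\cos(\omega(t-t^*/2))$ is positive on $[0,t^*]$. Apply Lemma \ref{l-touch} on this interval with $p=|y|$ and $q=s$, and rescale $\xi$ so that $e=y(\tau)$ is a unit vector. Then
\[
\frac{s(\tau+h)}{s(\tau)}\ge|y(\tau+h)|\ge\la y(\tau+h),e\ra
=1+h\la\dot y(\tau),e\ra-\frac{h^2}2\la eK(\tau),e\ra+o(h^2).
\]
Comparison with \eqref{eq-sine} gives $\omega^2\le eK(\tau)e^T\le\lambda$. Now let $\omega\to\pi/t^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $K(t)=K(T)$ for $t>T$ and continue $P$ as a $C^2$ solution of \eqref{eq-P}. Suppose that $\det P\ne0$ on $(t_0,t_0+T^*]$. By continuity this persists slightly beyond $t_0+T^*$, so $\det P\neq0$ on some closed interval $[a,b]$ with $b-a>T^*$. The number $\omega=\pi/(b-a)$ then satisfies $m\omega^2<\kappa$.

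Let $s(t)=\sin(\omega(t-a))$ and apply Lemma \ref{l-touch} with $p=s$ and $q=|\det P|^{1/m}$. At the resulting point $\tau$, equation \eqref{eq-P} gives
\[
P(\tau)^{-1}P(\tau+h)=Q_h+o(h^2),\qquad Q_h=I+hS-\frac{h^2}2K(\tau),
\]
where $S=P(\tau)^{-1}\dot P(\tau)$. The matrix $S$ is symmetric, because $\dot PP^T-P\dot P^T$ vanishes at $0$ and has derivative $P(K^T-K)P^T=0$. So for small $h$ the matrix $Q_h$ is symmetric and has positive eigenvalues. Their geometric mean is at most their arithmetic mean, and $|\det|^{1/m}$ is Lipschitz near $I$. Hence
\begin{align*}
\frac{s(\tau+h)}{s(\tau)}\le\frac{q(\tau+h)}{q(\tau)}
&=(\det Q_h)^{1/m}+o(h^2)\\
&\le1+h\,\frac{\tr S}m-\frac{h^2}2\,\frac{\tr K(\tau)}m+o(h^2).
\end{align*}
Comparison with \eqref{eq-sine} gives $\tr K(\tau)\le m\omega^2<\kappa$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
In a normal frame $v$ the line $L_i$ is spanned by $ve_i$, where $e_i$ is a constant vector with $Ke_i=\lambda_ie_i$. Both $Pe_i$ and $y_ie_i$ solve $\ddot z=-\lambda_iz$, $z(0)=0$, $\dot z(0)=e_i$. Thus $Pe_i=y_ie_i$, and (i) follows from Proposition \ref{p-Jacobi}.

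The preceding proof found a zero of $\det P$ using only \eqref{eq-P}, the symmetry of $K$ and the trace bound. Applied to the $1\times1$ matrices $y_i$ and $\lambda_i$, it gives a zero of $y_i$ in $(0,\pi/\sqrt\kappa\,]$. This proves (ii).
\end{proof}

\begin{remark}\label{r-comparison}
Proposition \ref{p-Jacobi} takes the place of Propositions 3.11 and 3.12 of \cite{JK}. Lemma \ref{l-touch} and a Taylor expansion take the place of the Sturm theorem and of the index Lemmas 3.13 and 3.14.

The short classical arguments mentioned in the introduction could also be started from \eqref{eq-P}. For Theorem \ref{thm1} one integrates by parts to get $\int|\dot y|^2\le\lambda\int|y|^2$. The constant $\pi$ then comes from the sharp Wirtinger inequality, which needs its own proof. For Theorem \ref{thm2} one shows that $S=P^{-1}\dot P$ is symmetric and derives $\dot S+S^2+K=0$. The bound $\tr S^2\ge(\tr S)^2/m$ gives $\dot u+u^2+\kappa/m\le0$ for $u=\tr S/m$, and one integrates this inequality to show that $u$ blows up.

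Our proof keeps the symmetry of $S$ and uses one inequality between means. The auxiliary nonlinear equation and its integration disappear, as does the Wirtinger inequality, and no derivative of a norm, an inverse or a determinant is computed. Those classical arguments are themselves brief, so the gain over them lies in having fewer tools and one method for both theorems, more than in length.
\end{remark}

\section{Semi-Hamiltonian systems}\label{s-Ham}
Let $\sigma$ be a nondegenerate skew-symmetric form on $\DD$ which is preserved by the flow of $X$ and vanishes on $\VV\times\VV$. In the terminology of \cite{JK}, $(X,\VV,\DD,\sigma)$ is a \emph{regular semi-Hamiltonian quadruple}. It carries the bilinear form $g(V,W)=\sigma([X,V],W)$ on $\VV$. For completeness we include, in our notation, the computation behind \cite[Proposition 4.5]{JK}.

\begin{proposition}
The form $g$ is symmetric and invariant, and $K$ is symmetric with respect to $g$.
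\end{proposition}

\begin{proof}
Transported to $\DD(x_0)$, the form $\sigma$ does not depend on $t$. In a normal frame put $g_{ij}=\sigma(\dot v_i,v_j)$. Differentiating $\sigma(v_i,v_j)=0$ gives $g_{ij}=g_{ji}$. By \eqref{eq-normal} we have $\dot g_{ij}=\sigma(\dot v_i,\dot v_j)$. The left side is symmetric in $i,j$ and the right side is skew-symmetric, so both vanish. Finally, differentiating $\sigma(\dot v_i,\dot v_j)=0$ and using \eqref{eq-normal} gives $g(V_j,KV_i)=g(V_i,KV_j)$.
\end{proof}

If $g$ is definite along $c$, then $g$ or $-g$ can serve as the metric in Theorems \ref{thm1} and \ref{thm2}, and the symmetry assumption of the latter holds automatically. This yields Theorems 4.7 and 4.8 of \cite{JK}. The second of these is stated there with the bound $\pi m/\sqrt\kappa$, which is at least $T^*$.

\section{Special cases}\label{s-examples}
For a constant matrix $K$, the system $\ddot x=-Kx$ defines on $\R\times\R^m\times\R^m$ the pair
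\[
X=\partial_t+\sum_iy^i\partial_{x^i}-\sum_{i,j}K^i_jx^j\partial_{y^i},\qquad
\VV=\spn\{\partial_{y^1},\dots,\partial_{y^m}\}.
\]
Here $[X,\partial_{y^j}]=-\partial_{x^j}$ and $[X,[X,\partial_{y^j}]]=-\sum_iK^i_j\partial_{y^i}$. So the pair is regular, and the frame $(\partial_{y^j})$ is normal with curvature matrix $K$.

\begin{example}\label{ex-indefinite}{\bf An indefinite metric.}
Let $K=\diag(0,1)$ and $g=\diag(1,-1)$. The metric is invariant and $g(Ku,u)\le0$ for all $u$. Yet $P(t)=\diag(t,\sin t)$, so $\pi$ is a conjugate time. Hence Theorem \ref{thm1} fails for indefinite metrics.
\end{example}

\begin{example}{\bf A nonsymmetric curvature.}
Let
\[
K=I+\e J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\e\ne0,
\]
so that $\tr K=2$. In \cite[Example 5.4]{JK} a series expansion shows that a given bounded interval contains no conjugate time if $\e$ is small enough. In fact there are no conjugate times at all, for any $\e\ne0$. Identifying $J$ with the imaginary unit, we solve \eqref{eq-P} by $P(t)=\mu^{-1}\sin(\mu t)$, where $\mu^2=1+i\e$. Since $\mu$ is not real and all zeros of the sine are real,
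\[
\det P(t)=|\mu^{-1}\sin(\mu t)|^2>0,\qquad t>0.
\]
Hence symmetry cannot be dropped from Theorem \ref{thm2}, even at the cost of a larger $T^*$.
\end{example}

\end{document}
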